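# The best exponent in generalized affine scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which exponent $r\ge1$ should be used in the generalized affine scaling algorithms of Cunha, Pinto, Oliveira and da Cruz Neto. We fix a bounded nondegenerate polytope of dimension at least two and an interior starting point, and measure the optimality gap in $L^p$ over all unit objective vectors. For the dual algorithm, the best linear rate is obtained exactly at $r=2-1/(p+1)$, in two senses: on every such polytope when the step fraction is optimized over $\gamma<2/(r+1)$, and in the worst case over such polytopes as $\gamma\to1$. Thus $r=3/2$ is best for the expected gap and the classical $r=2$ is best for the worst objective. As $\gamma\to1$, the worst-case rates of the expected gap are $4/27$ and $1/4$ for these two exponents. In particular, the classical method with any $\gamma\in[1/2,1)$ has gap at most $C(4\gamma)^{-k}$, where $C$ depends on the polytope, the starting point and $\gamma$, but not on the unit objective. We also find the exact order of convergence of the primal algorithm for linear objectives on the same class of polytopes.

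*Keywords:* Affine Scaling Algorithms; Linear Programming; Rate of Convergence; Average-Case Analysis

## 1 Introduction

Our subject is the exponent in affine scaling. The classical primal and dual methods [2,3] use the metric given by the power $-2$ of the slacks. Cunha, Pinto, Oliveira and da Cruz Neto [1] use the power $-r$, $r\ge1$, and obtain a primal family, GPAS, and a dual family, GDAS. Their convergence theorems assume nondegeneracy and do not distinguish between exponents. Their experiments do: the iteration count first falls and then rises with $r$, and it is usually smallest strictly between 1 and 2. They leave this dependence for future study. We ask whether there is a criterion for which an intermediate exponent is provably the best.

For $r=2$, Tseng and Luo [4] obtain an asymptotic ratio of the form $1-\beta/\sqrt n$. Tsuchiya and Muramatsu [5] obtain the ratio $1-\gamma$ for step fractions $\gamma\le2/3$. Saigal [6] treats $r>2$, and the bound $2/(r+1)$ on the step fraction appears in his work. Barbara [7] treats $1<r<2$, with a ratio that depends on the data. Sublinear rates for power metrics are given in [8] for quadratic objectives and in [9] for continuous flows. The results of [4–7] allow degeneracy, which ours do not. However, they concern one objective at a time. As far as we know, they give neither a best exponent nor a dimension-free ratio for the fractions used in practice, such as $\gamma=0.99$. Some nondegeneracy hypothesis is needed for very long steps, by the counterexample of Mascarenhas [10].

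We fix a bounded nondegenerate polytope and a starting point, and prove estimates that are uniform in the objective. Uniformity matters because the objectives with a nearly nonunique optimum decide the question. Put

$$\Lambda=\begin{cases}(1-\gamma)^{1-r},&\gamma\le 1/r,\\ \gamma\, r^r/(r-1)^{r-1},&\gamma\ge1/r,\end{cases}\qquad \nu=\min\Big\{1+\frac1p,\ \frac1{r-1}\Big\},\qquad r_p=2-\frac1{p+1}.\tag{1}$$

For $r>1$ and every $\gamma\in(0,1)$, we show that the $L^p$ norm of the gap of GDAS decreases with ratio at most $\Lambda^{-\nu}$. Over our class of polytopes this bound is sharp as $\gamma\to1$. For $\gamma<2/(r+1)$ we find the exact order on every polytope of the class. In the first regime, and in the second after optimizing $\gamma$, the best exponent is $r_p$. For $r=1$ the $L^p$ convergence is sublinear. Our multiplicative constants may be very large, so these results are rates and not complexity bounds.

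Several tools come from earlier work. The use of the Cauchy–Binet formula goes back to Dikin (see [11]), weighted sums of multiplier estimates appear in [4], and the coordinates $\psi$ below are the Legendre coordinates of [12,13]. For $r=2$, the model recursion of section 3 is the *Dikin process* of Bruin, Fokkink, Gu and Roos [14]. They derived it heuristically from a primal–dual method and found stable cycles of the kind we use. We prove that GDAS follows this recursion, for every $r>1$, up to errors whose sum is bounded independently of the objective.

Section 2 locates the iterates for arbitrary steps and gives the rate of GPAS. Section 3 treats GDAS and ends with the main theorem. Section 4 compares the formulas with the experiments of [1], and section 5 lists open questions.

## 2 Generalized Affine Scaling with Arbitrary Steps

### 2.1 *Introduction*

Let $A$ be an $m\times n$ matrix with $m\ge2$, and consider

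$$\text{(D)}\ \ \max\{b^Ty:\ s=c-A^Ty\ge0\},\qquad \text{(P)}\ \ \min\{c^Tx:\ Ax=b,\ x\ge0\}.$$

Let $Y$ be the feasible set of (D). The following hold throughout sections 2 and 3.

**Assumption 1:** $Y$ is bounded, and a point $y^0$ with $s^0>0$ is fixed.

**Assumption 2:** At each point of $Y$, the columns of $A$ with $s_i=0$ are linearly independent.

**Assumption 3:** $\|b\|=1$.

Write $\eta=r-1$ and $S=\operatorname{diag}(s)$. The iteration of [1] is

$$dy^k=(AS_k^{-r}A^T)^{-1}b,\qquad x^k=S_k^{-r}A^Tdy^k,\qquad y^{k+1}=y^k+t_k\,dy^k .$$

Hence $Ax^k=b$ and

$$s_i^{k+1}=s_i^k-t_k(s_i^k)^rx_i^k=s_i^k(1-z_i^k),\qquad z_i^k=t_k(s_i^k)^\eta x_i^k.\tag{2}$$

Fix $\gamma\in(0,1)$. We call a run *admissible* if $t_k>0$ and $\max_iz_i^k\le\gamma$ for all $k$. Algorithm GDAS is the run with $\max_iz_i^k=\gamma$. We put

$$T_k=\sum_{j<k}t_j,\qquad \ell_k=\|s^{k+1}-s^k\|.$$

The letter $C$ denotes positive constants that may depend on $A,c,y^0,r,\gamma$, and on $p$ when it occurs. *They never depend on $b$, on $k$ or on the choice of steps.* We write $f\asymp g$ if $C^{-1}g\le f\le Cg$.

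A *vertex basis* $B$ is the set of constraints active at a vertex of $Y$. The matrix $A_B$ is invertible, so

$$\|v\|\le C\max_{j\notin B}|v_j|\quad\text{whenever }Av=0.\tag{3}$$

By complementary slackness, (P) has a unique solution $x^*(b)$ for every $b\in\mathbb R^m$. Moreover, $x^*(Aw)=w$ whenever $w\ge0$ is supported on a vertex basis. Thus $x^*(\cdot)$ is linear on each of the finitely many cones $A_B\mathbb R^m_+$, which cover $\mathbb R^m$. It is therefore Lipschitz and positively homogeneous. For unit $b$ we have $\max_ix_i^*\asymp1$.

The optimality gap is

$$g_k(b)=\max_{y\in Y}b^Ty-b^Ty^k=(x^*)^Ts^k.$$

For $0<p\le\infty$, let $\|g_k\|_p$ be its $L^p$ norm (a quasi-norm if $p<1$) for the uniform probability on the unit sphere. So $\|g_k\|_1$ is the expected gap and $\|g_k\|_\infty$ is the worst gap. We use $\nu$ and $r_p$ from (1), with $1/0=\infty$ and $1/\infty=0$. We set $\omega=1/p$ if $r=r_p$, and $\omega=0$ otherwise.

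### 2.2 *Position of the Iterates*

For a fixed objective, the trajectory is known to have finite length [1,4]. We need a bound that is independent of the objective.

**Lemma 2.1** *Every admissible run satisfies $\sum_k\ell_k\le C$.*

*Proof* For each set $J$ of $m-1$ columns, define $d_J\in\mathbb R^m$ by $d_J^Tv=\det[A_J,v]$. Let $D$ be a positive diagonal matrix. Expanding the left side of

$$\det(ADA^T+vv^T)=\det(ADA^T)\,\big(1+v^T(ADA^T)^{-1}v\big)$$

by the Cauchy–Binet formula gives $(ADA^T)^{-1}=\sum_J\alpha_Jd_Jd_J^T$ with all $\alpha_J>0$. Hence $dy^k=\sum_J\alpha_J^k(d_J^Tb)d_J$ with $\alpha_J^k>0$.

The vector $(\operatorname{sign}d_J^Tb)_J$, with entries in $\{-1,0,1\}$, takes finitely many values. Fix one unit vector for each value, and let $\hat b$ be the one with the same signs as $b$. Then

$$\hat b^Tdy^k=\sum_J\alpha_J^k|d_J^Tb|\,|d_J^T\hat b|\ge C^{-1}\sum_J\alpha_J^k|d_J^Tb|\,\|d_J\|\ge C^{-1}\|dy^k\|.$$

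Multiplying by $t_k$ and summing gives $\sum_k\|y^{k+1}-y^k\|\le C\operatorname{diam}Y$. □

**Lemma 2.2** *We have $\|x^k-x^*\|\le C\|S_k^rx^*\|$. In particular, $\|x^k\|\le C$.*

*Proof* By Assumption 2, $v^TS^rv>0$ for every point of $Y$ and every nonzero $v\in\ker A$. By compactness, $v^TS^rv\ge C^{-1}\|v\|^2$. Take $v=x^k-x^*$. Since $v^TS_k^rx^k=v^TA^Tdy^k=0$, we have $v^TS_k^rv=-v^TS_k^rx^*$, and the claim follows. □

The next result shows that the single number $T_k$ determines all the slacks.

**Theorem 2.3** *Let $L=(1-\gamma)^{-r}$. Every admissible run satisfies, for all $i$ and $k$:*

(a) $s_i^k\asymp(1+T_kx_i^*)^{-1/\eta}$ *if $r>1$;*

(b) $C^{-1}e^{-LT_kx_i^*}\le s_i^k\le Ce^{-T_kx_i^*}$ *if $r=1$.*

*Proof* Let $\bar s-1$ be the largest value of a slack on $Y$, and put $\psi(s)=\int_s^{\bar s}\tau^{-r}d\tau$. Since $r\ge1$, this is a convex decreasing bijection from $(0,\bar s]$ onto $[0,\infty)$. Let $q_i^k=\psi(s_i^k)$, so that $q_i^k\ge C^{-1}$. By (2), convexity and $s_i^{k+1}\ge(1-\gamma)s_i^k$,

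$$t_kx_i^k\le q_i^{k+1}-q_i^k\le L\,t_k(x_i^k)^+.\tag{4}$$

Define

$$w^k=\sum_{j<k}t_jx^j,\qquad V_k=\sum_{j<k}t_j\|(x^j)^-\|_1 .$$

Then $Aw^k=T_kb$, and summing (4) gives

$$-V_k\le w_i^k\le q_i^k\le q_i^0+L(w_i^k+V_k).\tag{5}$$

We first prove that $V_k\le C$. By compactness there is $\sigma\in(0,1)$ such that, at every point of $Y$, the set $\{i:s_i<2\sigma\}$ is contained in a vertex basis.

Divide the iterations into consecutive blocks, the first starting at 0. For a block starting at $k_0$, choose such a basis $B$ for $y^{k_0}$. The next block starts at the first $k_1>k_0$ for which $s_j^{k_1}<\sigma$ for some $j\notin B$, with $k_1=\infty$ if there is none. Each finite block contributes at least $\sigma$ to $\sum\ell_k$. By Lemma 2.1, there are at most $C$ blocks.

Consider one block, and let $\bar x$ be the solution of $A\bar x=b$ supported on $B$. For $k_0\le k<k_1$ and $j\notin B$, (2) gives $t_k|x_j^k|\le\sigma^{-r}\ell_k$. By (3),

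$$t_k\|x^k-\bar x\|\le C\ell_k\qquad(k_0\le k<k_1).\tag{6}$$

Suppose that $V_{k_0}\le K$, with $K\ge1$. For $j\notin B$, (5) gives $-K\le w_j^{k_0}\le\psi(\sigma)$. By (3) again,

$$\|w^{k_0}-T_{k_0}\bar x\|\le CK.\tag{7}$$

There are two kinds of indices.

- If $\bar x_i\ge0$, then $t_k(x_i^k)^-\le C\ell_k$ by (6).
- If $\bar x_i<0$, then $w_i^{k_0}\le CK$ by (7), so $q_i^{k_0}\le CK$ by (5). Also $t_k(x_i^k)^+\le C\ell_k$ by (6). Hence (4) and Lemma 2.1 give $q_i^k\le CK$ throughout the block. By (2), $t_k|x_i^k|\le[\psi^{-1}(CK)]^{-r}\ell_k$.

Summing over the block,

$$V_{k_1}\le K+C+C[\psi^{-1}(CK)]^{-r}.$$

Since $V_0=0$ and the number of blocks is bounded, $V_k\le C$ for all $k$.

Now fix $k$ and choose a vertex basis $B\supseteq\{i:s_i^k<2\sigma\}$. Let $\hat w_i=(w_i^k)^+$ for $i\in B$, and $\hat w_i=0$ otherwise. By (5), $\|\hat w-w^k\|\le C$. We have $x^*(A\hat w)=\hat w$ and $x^*(Aw^k)=T_kx^*$. The Lipschitz property therefore gives $\|w^k-T_kx^*\|\le C$, and (5) becomes

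$$T_kx_i^*-C\le\psi(s_i^k)\le LT_kx_i^*+C.$$

For $r=1$ this is part (b). For $r>1$ we have $\psi(s)\asymp s^{-\eta}$ and $\psi(s)\ge C^{-1}$ on $(0,\bar s-1]$, and part (a) follows. □

For $T\ge0$ define

$$G_T(b)=\sum_ix_i^*(1+Tx_i^*)^{-1/\eta}\ \ (r>1),\qquad G_T(b)=\sum_ix_i^*e^{-Tx_i^*}\ \ (r=1).$$

This function decreases in $T$, and Theorem 2.3 gives

$$C^{-1}G_{LT_k}(b)\le g_k(b)\le C\,G_{T_k}(b).\tag{8}$$

**Lemma 2.4** *For $T\ge0$, we have $\|G_T\|_p\asymp(2+T)^{-\nu}\log^\omega(2+T)$.*

*Proof* It suffices to consider $T\ge2$. The sphere is covered by the finitely many images of the unit simplex under the maps $\xi\mapsto A_B\xi/\|A_B\xi\|$. On each image, surface measure is comparable to the uniform measure in $\xi$, and $x_B^*\asymp\xi$ componentwise. Each $\xi_i$ has density $(m-1)(1-\xi_i)^{m-2}$, which is bounded above on $[0,1]$ and bounded below on $[0,1/2]$. For $r>1$ and $p<\infty$ it follows that

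$$\|G_T\|_p^p\asymp\int_0^1\xi^p(1+T\xi)^{-p/\eta}d\xi=T^{-p-1}\int_0^Tu^p(1+u)^{-p/\eta}du .$$

This has order $T^{-p-1}$, $T^{-p-1}\log T$ or $T^{-p/\eta}$, according as $r<r_p$, $r=r_p$ or $r>r_p$.

For $p=\infty$, we use $\max_{0\le\xi\le1}\xi(1+T\xi)^{-1/\eta}\asymp T^{-\min\{1,1/\eta\}}$. For $r=1$, the same argument with the functions $\xi e^{-CT\xi}$ and $\xi e^{-T\xi/C}$ gives the order $T^{-1-1/p}$. □

The two terms in $\nu$ have a simple meaning. A typical objective has gap of order $T^{-1/\eta}$. With probability of order $1/T$, some $x_i^*$ is of order $1/T$, and that component alone contributes a gap of order $1/T$.

### 2.3 *Rate of the Generalized Primal Affine Scaling Algorithm*

Apply GPAS [1], with safety factors $\beta>0$ and $\delta\in(0,1)$, to

$$\min\{\tilde c^Ts:\ \tilde As=\tilde b,\ s\ge0\}$$

from a feasible $s^0>0$. Suppose that the feasible set is bounded, nondegenerate and of dimension at least two.

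Let the columns of $Z$ be an orthonormal basis of $\ker\tilde A$. The substitution $s=s^0-Zy$ gives (D) with $A=Z^T$, $c=s^0$ and $b=Z^T\tilde c$. The GPAS direction is $Z(Z^TS^{-r}Z)^{-1}Z^T\tilde c$. For a linear objective, its line search returns the end point

$$t_k=\frac{\delta}{\beta+\max_i(s_i^k)^\eta x_i^k}.$$

So GPAS is an admissible run with $\gamma=\delta$.

**Corollary 2.5** *Let the projected cost $Z^T\tilde c$ range over the unit sphere. For $r\ge1$ and $k\ge2$, GPAS satisfies $\|g_k\|_p\asymp k^{-\nu}\log^\omega k$, with constants that also depend on $\beta$.*

*Proof* Lemma 2.2 gives $t_k\asymp1$, so $T_k\asymp k$. Apply (8) and Lemma 2.4. □

For GPAS, then, all exponents below $r_p$ have the same order, and every other exponent is slower.

## 3 Generalized Dual Affine Scaling Method

### 3.1 *Introduction*

From now on the run is GDAS. Its $L^p$ rate is

$$\rho_p=\limsup_{k\to\infty}\|g_k\|_p^{1/k}.$$

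Let $R_p(r,\gamma)$ be the supremum of $\rho_p$ over all $A,c,y^0$ satisfying Assumptions 1 and 2, in all dimensions $m\ge2$.

By section 2, it remains to find how fast $T_k$ grows. For $r>1$ put

$$u_i^k=(s_i^k)^\eta x_i^*,\qquad U_k=\max_iu_i^k,\qquad\zeta_i^k=\gamma u_i^k/U_k,\qquad f(z)=z(1-z)^\eta .$$

The function $f$ increases on $[0,1/r]$ and decreases on $[1/r,1]$. So the number in (1) is

$$\Lambda=\gamma\Big/\max_{0\le z\le\gamma}f(z)>1 .$$

Theorem 2.3 gives $u_i^k\asymp x_i^*/(1+T_kx_i^*)$, and hence

$$U_k\asymp(1+T_k)^{-1}.\tag{9}$$

### 3.2 *Rate of the Generalized Dual Affine Scaling Algorithm*

**Lemma 3.1** *Let $r>1$. There are vectors $\theta^k$ with $\sum_k\|\theta^k\|_\infty\le C$ such that*

$$u_i^{k+1}=u_i^k\,(1-\zeta_i^k)^\eta\,e^{\theta_i^k}.\tag{10}$$

*Proof* By (2), $U_{k+1}\ge(1-\gamma)^\eta U_k$, so (9) gives $1+T_{k+1}\le C(1+T_k)$. Since $x_i^*\le C$, also $1+T_{k+1}x_i^*\le C(1+T_kx_i^*)$.

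Put $\varepsilon_k=\|z^k-t_ku^k\|_\infty$. By Lemma 2.2 and Theorem 2.3,

$$\varepsilon_k\le Ct_k\|x^k-x^*\|\le C\sum_i\frac{t_kx_i^*}{(1+T_kx_i^*)^{r/\eta}}\le C\sum_i\int_{T_kx_i^*}^{T_{k+1}x_i^*}\frac{d\tau}{(1+\tau)^{r/\eta}}.$$

As $r/\eta>1$, we get $\sum_k\varepsilon_k\le C$.

From $\max_iz_i^k=\gamma$ we have $|t_kU_k-\gamma|\le\varepsilon_k$, so $|z_i^k-\zeta_i^k|\le2\varepsilon_k$. Take

$$\theta_i^k=\eta\log(1-z_i^k)-\eta\log(1-\zeta_i^k).$$

Then (10) holds by (2). The bound on $\theta^k$ follows because $\log(1-z)$ is Lipschitz on $(-\infty,\gamma]$. □

**Proposition 3.2** *Let $r>1$.*

(a) *For every $\gamma\in(0,1)$, we have $C^{-1}\Lambda^k\le1+T_k\le C(1-\gamma)^{-\eta k}$.*

(b) *If $\gamma<2/(r+1)$, then $1+T_k\asymp(1-\gamma)^{-\eta k}$.*

*Proof* By (10),

$$u_i^{k+1}=\gamma^{-1}U_kf(\zeta_i^k)e^{\theta_i^k}\le\Lambda^{-1}U_ke^{\|\theta^k\|_\infty}.$$

Hence $U_k\le C\Lambda^{-k}$. Also $U_k\ge(1-\gamma)^{\eta k}U_0$. Now (9) gives part (a), and also part (b) for $\gamma\le1/r$.

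Let $1/r<\gamma<2/(r+1)$, so that $\kappa=(r\gamma-1)/(1-\gamma)$ lies in $(0,1)$. Consider only the indices with $x_i^*>0$, of which there are at most $m$. Put

$$d_i^k=\log(U_k/u_i^k),\qquad D=-\eta\log(1-\gamma),\qquad H(d)=d-\eta\log(1-\gamma e^{-d})-D .$$

Then (10) reads

$$\log u_i^{k+1}=\log U_k-D-H(d_i^k)+\theta_i^k.\tag{11}$$

We have $H(0)=0$. On $[0,\infty)$ we also have $H(d)>d-D$ and $-\kappa\le H'\le1$. Define

$$o_k=\max_i\big(-H(d_i^k)\big)\ge0,\qquad W_k=\sum_{i<j}\min\{|d_i^k-d_j^k|,\,D\}.$$

Since $H$ is 1-Lipschitz, no term of $W_k$ increases by more than $2\|\theta^k\|_\infty$ in one step.

Suppose $o_k>0$ is attained at $j$. Then $d_j^k<D$ and $o_k\le\kappa d_j^k$. Take $i$ with $d_i^k=0$. The term of the pair $\{i,j\}$ changes from $d_j^k$ to at most $o_k+2\|\theta^k\|_\infty$, and $d_j^k-o_k\ge(1-\kappa)o_k$. Thus, in all cases,

$$W_{k+1}\le W_k-(1-\kappa)o_k+m^2\|\theta^k\|_\infty .$$

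As $0\le W_k\le m^2D$, it follows that $\sum_ko_k\le C$. By (11), $\log U_k\le-kD+C$, which proves part (b). □

**Theorem 3.3** *Under Assumptions 1–3, GDAS satisfies the following for $0<p\le\infty$, $\gamma\in(0,1)$ and $k\ge1$.*

(a) *If $r=1$, then $\|g_k\|_p\asymp k^{-1-1/p}$.*

(b) *If $r>1$, then $C^{-1}k^\omega(1-\gamma)^{\eta\nu k}\le\|g_k\|_p\le Ck^\omega\Lambda^{-\nu k}$.*

(c) *If $r>1$ and $\gamma<2/(r+1)$, then $\|g_k\|_p\asymp k^\omega(1-\gamma)^{\eta\nu k}$.*

(d) *If $r>1$, then $g_k(b)\le C\Lambda^{-k/\eta}\sum_{x_i^*>0}(x_i^*)^{1-1/\eta}$ for each $b$.*

*Proof* Let $r=1$. Lemma 2.2 gives $t_k=\gamma/\max_ix_i^k\ge C^{-1}$. Theorem 2.3(b), applied to the largest $x_i^*$, together with $s_i^k\ge(1-\gamma)^ks_i^0$ gives $T_k\le Ck$. So $T_k\asymp k$.

Parts (a)–(c) now follow from (8), Lemma 2.4 and Proposition 3.2. Part (d) follows from (8) and the inequalities $1+T_kx_i^*\ge C^{-1}(1+T_k)x_i^*\ge C^{-1}\Lambda^kx_i^*$. □

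For $r=2$, $p=\infty$ and $\gamma\ge1/2$, part (b) is the bound $g_k(b)\le C(4\gamma)^{-k}$ for all unit $b$.

### 3.3 *Sharpness and the Best Exponent*

To show that $\Lambda$ cannot be improved as $\gamma\to1$, we use cycles in which the constraints take turns at limiting the step. For $r=2$ these are the cycles of [14, sections IV D and IV E]. For $r>1$ set

$$N_0=\Big\lfloor\frac{-\eta\log(1-\gamma)}{\log\Lambda}\Big\rfloor .$$

We have $N_0\ge1$, and $N_0\to\infty$ as $\gamma\to1$ with $r$ fixed.

**Lemma 3.4** *Let $r>1$ and $1/r<\gamma<1$. There are $N\ge N_0$, $\lambda\in[\Lambda,\Lambda^{1+1/N}]$ and numbers $0<\zeta_1<\dots<\zeta_N=\gamma$, with $\zeta_i\le1/r$ for $i<N$, such that*

$$\lambda f(\zeta_i)=\zeta_{i+1}\quad(i<N),\qquad\lambda f(\zeta_N)=\zeta_1 .$$

*For each $r>1$, one can take $\lambda=\Lambda$ along a sequence of values of $\gamma$ tending to 1.*

*Proof* Let $\varphi:[0,\gamma]\to[0,1/r]$ be the inverse of the increasing branch of $\Lambda f$. The ratio

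$$\varphi(z)/z=\Lambda^{-1}(1-\varphi(z))^{-\eta}$$

increases with $z$ and lies between $1/\Lambda$ and $1/(\gamma r)<1$. Write $\varphi^j$ for the $j$-th iterate. Since $\gamma\ge\Lambda f(\gamma)$, there is a largest $N\ge1$ with $\varphi^{N-1}(\gamma)\ge\Lambda f(\gamma)$. Then

$$\gamma\Lambda^{-N}\le\varphi^N(\gamma)<\Lambda f(\gamma).$$

Hence $\Lambda^{N+1}>(1-\gamma)^{-\eta}$, and so $N\ge N_0$.

For $\lambda\ge\Lambda$ put $\varphi_\lambda(z)=\varphi(\Lambda z/\lambda)$, so that $\lambda f(\varphi_\lambda(z))=z$. By the intermediate value theorem, $\varphi_\lambda^{N-1}(\gamma)=\lambda f(\gamma)$ for some $\lambda\ge\Lambda$. The numbers $\zeta_i=\varphi_\lambda^{N-i}(\gamma)$ form the required cycle.

Since $\varphi(\alpha z)\le\alpha\varphi(z)$ for $0<\alpha\le1$,

$$\lambda f(\gamma)\le(\Lambda/\lambda)^{N-1}\varphi^{N-1}(\gamma)\le(\Lambda/\lambda)^{N-1}\Lambda\varphi^N(\gamma)<(\Lambda/\lambda)^{N-1}\Lambda^2f(\gamma).$$

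Thus $\lambda^N<\Lambda^{N+1}$.

Finally, fix $\gamma'\in(1/r,1)$. For a large integer $M$, the continuous function $\gamma\mapsto\varphi^{M-1}(\gamma)-\Lambda f(\gamma)$ is negative at $\gamma'$; here $\varphi$ and $\Lambda$ vary with $\gamma$. It is positive near 1, because $\varphi^{M-1}(\gamma)\ge\gamma\Lambda^{1-M}$ and $f(1)=0$. At a zero in $(\gamma',1)$ we have $N=M$ and may take $\lambda=\Lambda$. □

**Proposition 3.5** *With $\lambda$ as in Lemma 3.4, we have $R_p(r,\gamma)\ge\lambda^{-\nu}$.*

*Proof* If $N=1$, then $\lambda=(1-\gamma)^{-\eta}$ and Theorem 3.3(b) applies. Let $N\ge2$.

Take $Y=[-1,1]^N$, $b>0$ and $y^0=(1-\sigma)\mathbf 1$, where $\sigma\in(0,1)$ will be small. With $s_i=1-y_i$,

$$dy_i/s_i=b_is_i^\eta e^{-E(s_i)},\qquad E(s)=\log\Big(1+\frac{s^r}{(2-s)^r}\Big).$$

Put $v_i^k=\log(dy_i^k/s_i^k)$. Then $t_k=\gamma e^{-\max v^k}$, and GDAS is exactly the recursion

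$$v^{k+1}=\Phi(v^k)+\vartheta^k,\qquad\Phi(v)_i=v_i+\eta\log\big(1-\gamma e^{v_i-\max v}\big),$$

where $\vartheta_i^k=E(s_i^k)-E(s_i^{k+1})$. The $s_i^k$ decrease, so $\vartheta^k\ge0$ and $\sum_k\|\vartheta^k\|_1\le NE(\sigma)$.

The map $\Phi$ commutes with permutations and with the addition of multiples of $\mathbf 1$. For $\bar v_i=\log\zeta_i$, Lemma 3.4 gives $\Phi(\bar v)=\Pi\bar v-(\log\lambda)\mathbf 1$, where $\Pi$ is a cyclic permutation. Near $\bar v$ the map $\Phi$ is smooth. Its derivative at $\bar v$ sends $h$ to the vector with components $h_N+\pi_i(h_i-h_N)$, where

$$\pi_i=1-\frac{\eta\zeta_i}{1-\zeta_i}\in[0,1)\quad(i<N),\qquad\pi_N=0 .$$

This derivative strictly contracts the seminorm $\operatorname{osc}h=\max h-\min h$. Hence there are $\kappa<1$ and $\varepsilon>0$, independent of $\sigma$, such that $e_k=\operatorname{osc}(v^k-\Pi^k\bar v)$ satisfies

$$e_{k+1}\le\kappa e_k+\|\vartheta^k\|_1\qquad\text{whenever }e_k\le\varepsilon .$$

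Choose $\sigma$ with $NE(\sigma)\le\varepsilon/2$. Let $b$ lie in the nonempty open cone

$$\mathcal K=\{b>0:\ \operatorname{osc}(\log b-\bar v)<\varepsilon/2\}.$$

Then $e_0<\varepsilon/2$, so $e_k\le\varepsilon$ for all $k$ and $\sum_ke_k\le C$. The function $\max\Phi(v)-\max v$ is Lipschitz and is unchanged by adding multiples of $\mathbf 1$. Therefore

$$\max v^{k+1}-\max v^k=-\log\lambda+O(e_k+\|\vartheta^k\|_1).$$

It follows that $e^{\max v^k}\asymp\lambda^{-k}$ and $T_k\le C\lambda^k$. By (8), $g_k(b)\ge C^{-1}\lambda^{-k/\eta}$ on a fixed set of positive measure. So $R_p\ge\lambda^{-1/\eta}$.

Now take the cube of dimension $N+1$, with the same $\sigma$. For a given $k$, consider the unit vectors $b=(b',b_{N+1})$ with

$$b'\in\mathcal K,\qquad\tau\lambda^{-k}\le b_{N+1}\le2\tau\lambda^{-k},$$

where $\tau>0$ is a small constant. They form a set of measure at least $C^{-1}\lambda^{-k}$.

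For $j\le k$ we have $e^{v_{N+1}^j}\le b_{N+1}\le2\tau\lambda^{-j}$. For small $\tau$, this is below the value of $e^{\max v^j}$ in the $N$-dimensional run with objective $b'$. By induction on $j$, the last coordinate does not affect the steps up to iteration $k$, and so $T_k\le C\lambda^k$.

One component of $x^*$ equals $b_{N+1}$, so (8) gives

$$g_k(b)\ge C^{-1}b_{N+1}(1+LT_kb_{N+1})^{-1/\eta}\ge C^{-1}\lambda^{-k}.$$

Thus $\|g_k\|_p\ge C^{-1}\lambda^{-k(1+1/p)}$, and $R_p\ge\lambda^{-1-1/p}$. The two bounds together prove the proposition. □

We can now answer the question of the introduction. In the formulas below, $0^0=1$.

**Theorem 3.6** *Let $0<p\le\infty$, and let $\Lambda$, $\nu$ and $r_p$ be given by (1).*

(a) *For every $A,c,y^0$ satisfying Assumptions 1 and 2, and every $r\ge1$,*

$$\inf_{0<\gamma<2/(r+1)}\rho_p=\Big(\frac{r-1}{r+1}\Big)^{(r-1)\nu}.$$

(b) *For $r>1$ and $0<\gamma<1$,*

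$$\Lambda^{-\nu(1+1/N_0)}\le R_p(r,\gamma)\le\Lambda^{-\nu}.$$

*For each $r>1$, the upper bound is an equality for $\gamma\le1/r$ and along a sequence $\gamma\to1$.*

(c) *For every $r\ge1$,*

$$\lim_{\gamma\to1}R_p(r,\gamma)=\Big(\frac{(r-1)^{r-1}}{r^r}\Big)^{\nu}.$$

(d) *As functions of $r\in[1,\infty)$, the expressions in (a) and (c) both have the unique minimizer $r=r_p$.*

*Proof* For $r=1$ all the rates equal 1, by Theorem 3.3(a). Let $r>1$. Part (a) follows from Theorem 3.3(c). Part (b) follows from Theorem 3.3(b), Lemma 3.4 and Proposition 3.5. Part (c) follows from part (b), since $N_0\to\infty$.

For part (d), the negative logarithm of each expression has the form

$$\min\{(1+1/p)\,h(\eta),\ h(\eta)/\eta\}.$$

In (a), $h(\eta)=\eta\log(1+2/\eta)$. In (c), $h(\eta)=(1+\eta)\log(1+\eta)-\eta\log\eta$. Both functions vanish at 0 and are strictly increasing and strictly concave, so $h(\eta)/\eta$ is strictly decreasing. The minimum of the two terms is therefore largest exactly where they agree, at $1/\eta=1+1/p$. This is $r=r_p$. □

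As $p$ runs through $(0,\infty]$, the exponent $r_p$ runs through $(1,2]$. So each exponent in $(1,2]$ is the best for exactly one $p$, while $r=1$ and $r>2$ are best for none. For the expected gap, replacing $r=2$ by $r=3/2$ improves the rate from $1/3$ to $1/5$ in (a), and from $1/4$ to $4/27$ in (c).

## 4 Comparison with Reported Results

### 4.1 *Rates for the Step Fraction 0.99*

Table 1 evaluates the upper bound for the step fraction used in [1].

Table 1. The bound $\Lambda^{-\nu}$ for $\gamma=0.99$, rounded.

| $r$ | 1.25 | 1.5 | 1.75 | 2 | 3 |
|---|---|---|---|---|---|
| expected gap | 0.292 | **0.151** | 0.206 | 0.253 | 0.387 |
| worst gap | 0.540 | 0.389 | 0.306 | **0.253** | 0.387 |

For $r=2$ we have $\Lambda=3.96$ and $N_0=3$. Theorem 3.6(b) then gives

$$R_1(3/2,\,0.99)<0.152<0.159<3.96^{-4/3}\le R_1(2,\,0.99).$$

So the advantage of $3/2$ over 2 in the worst-case rate of the expected gap already holds at this step fraction.

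The factor $\Lambda$ also appears, for every $\gamma$, when the dimension is large compared with the number of iterations. Let $r>1$ and take the local model of a vertex, $A=I$, $c=0$, $s^0=\mathbf 1$, with independent $b_i$ uniform on $(0,1)$. Here (10) holds with $\theta^k=0$. As $m\to\infty$, the set $\{\zeta_i^0\}$ almost surely tends to $[0,\gamma]$ in Hausdorff distance. Since $\Lambda f$ maps $[0,\gamma]$ onto itself, induction shows that the same is true of $\{\zeta_i^k\}$ for each fixed $k$, and that $U_{k+1}/U_k\to1/\Lambda$.

### 4.2 *Iteration Counts*

Let $r>1$. By Theorem 3.3(d), GDAS reaches a gap $\epsilon$ within $C+\max\{F(r),0\}$ iterations, where

$$F(r)=\frac{\eta\,\log\big(\epsilon^{-1}\sum_{x_i^*>0}(x_i^*)^{1-1/\eta}\big)}{\log\Lambda}.$$

The numerator is convex in $\eta$, being the perspective of a convex function. The denominator is positive and concave, since

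$$\log\Lambda=\min_{0<z\le\gamma}\{\log(\gamma/z)-\eta\log(1-z)\}.$$

Hence $\max\{F,0\}$ is quasiconvex in $r$, which agrees with the shape observed in [1]. This is a property of the main term of the bound only, since $C$ also depends on $r$.

When one term dominates the sum, the numerator is nearly affine in $r$. Table 2 compares two rows of [1, Table 7] with $(6.5+21\eta)/\log\Lambda$ for $\gamma=0.99$.

Table 2. Reported GDAS iteration counts and the fitted formula.

| $r$ | 1.3 | 1.4 | 1.6 | 1.8 | 2.0 | 2.2 | 2.4 | 2.6 | 2.8 | 3.0 | 3.2 | 3.3 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| afiro | 19 | 18 | 18 | 19 | 20 | 20 | 22 | 24 | 25 | 26 | 26 | 28 |
| sc50b | 19 | 18 | 18 | 19 | 20 | 21 | 22 | 23 | 25 | 27 | 29 | 30 |
| formula | 18.5 | 18.0 | 18.2 | 19.0 | 20.0 | 21.1 | 22.2 | 23.3 | 24.4 | 25.5 | 26.7 | 27.2 |

This comparison is only an illustration. The two constants were fitted, and we do not claim that these problems satisfy our assumptions. Other rows, such as israel, are not described this well.

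## 5 Conclusions and Open Questions

On a bounded nondegenerate polytope, the exponent sets a balance between typical objectives and objectives with a nearly nonunique optimum. In the two regimes of Theorem 3.6, the best balance for the $L^p$ gap is $r=2-1/(p+1)$. For GPAS on linear programs, the same value is the point at which the order of convergence begins to deteriorate.

The following problems remain:

- to determine $R_p(r,\gamma)$, and its exact minimizer in $r$, for every fixed $\gamma$;
- to find the long-step rate on a given polytope, since for $\gamma\ge2/(r+1)$ our nearly matching lower bound is proved on cubes of particular dimensions;
- to decide whether Theorem 3.3(c) holds without Assumption 2;
- to identify classes of polytopes on which the constants of Theorem 2.3 are moderate.

## References

[1] Cunha, F. G. M., Pinto, A. W. M., Oliveira, P. R. and da Cruz Neto, J. X., 2005, Generalization of the primal and dual affine scaling algorithms. Preprint, *Optimization Online*.

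[2] Dikin, I. I., 1967, Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady*, **8**, 674–675.

[3] Adler, I., Karmarkar, N., Resende, M. G. C. and Veiga, G., 1989, An implementation of Karmarkar's algorithm for linear programming. *Mathematical Programming*, **44**, 297–335.

[4] Tseng, P. and Luo, Z.-Q., 1992, On the convergence of the affine-scaling algorithm. *Mathematical Programming*, **56**, 301–319.

[5] Tsuchiya, T. and Muramatsu, M., 1995, Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM Journal on Optimization*, **5**, 525–551.

[6] Saigal, R., 1996, The primal power affine scaling method. *Annals of Operations Research*, **62**, 375–417.

[7] Barbara, A., 2017, An affine scaling method using a class of differential barrier functions. arXiv:1705.07667.

[8] Tseng, P., Bomze, I. M. and Schachinger, W., 2011, A first-order interior-point method for linearly constrained smooth optimization. *Mathematical Programming*, **127**, 399–424.

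[9] Müller, J. and Montúfar, G., 2022, Geometry and convergence of natural policy gradient methods. arXiv:2211.02105.

[10] Mascarenhas, W. F., 1997, The affine scaling algorithm fails for stepsize 0.999. *SIAM Journal on Optimization*, **7**, 34–46.

[11] Vanderbei, R. J. and Lagarias, J. C., 1990, I. I. Dikin's convergence result for the affine-scaling algorithm. *Contemporary Mathematics*, **114**, 109–119.

[12] Bayer, D. A. and Lagarias, J. C., 1989, The nonlinear geometry of linear programming: II. Legendre transform coordinates and central trajectories. *Transactions of the American Mathematical Society*, **314**, 527–581.

[13] Alvarez, F., Bolte, J. and Brahic, O., 2004, Hessian Riemannian gradient flows in convex programming. *SIAM Journal on Control and Optimization*, **43**, 477–501.

[14] Bruin, H., Fokkink, R., Gu, G. and Roos, C., 2014, On the chaotic behavior of the primal–dual affine–scaling algorithm for linear optimization. arXiv:1409.6108.
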